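# The Size of a Belief Cluster under Planar Dead Reckoning with Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— A robot that senses rarely must plan over the beliefs it can reach by dead reckoning. Guided Cluster Sampling (GCS) groups these beliefs into clusters with a common map marginal and prunes them in Wasserstein distance, but its estimates for the size of a cluster are exponential. This paper shows that the reachable part of a cluster is far smaller. Suppose a planar robot moves by turns and shifts from a finite set $U$, each with independent log-concave noise of at most unit size in the robot's own frame. Then the beliefs reachable from any one belief in $T$ blind moves have an $\varepsilon$-cover of size $\exp(O(\log^{29}(T|U|/\varepsilon)))$, however small or degenerate the noise and whatever the map. No polynomial bound is possible, since two such moves already require $T^{\Omega(\log T)}$ beliefs. Without log-concavity the count can be exponential. As a consequence of the upper bound, planning with Lipschitz rewards, a Lipschitz sensor with finitely many outputs, and a fixed number of sensing actions takes time quasi-polynomial in both $T$ and $1/\varepsilon$. To the best of our knowledge, this is the first polylogarithmic bound on the metric entropy of products of independent, non-commuting random motions.**

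## I. Introduction

A robot whose sensor is expensive to use spends most of its time dead reckoning. Each control adds error to its position and heading, and the heading error bends all later motion. The belief spreads into a curved cloud whose shape depends on the whole control sequence. The cost of planning is governed by how many essentially different clouds there are [9].

GCS [10] is organized around these blind stretches. It places beliefs with the same map marginal in one cluster, and discards any belief that is close in Wasserstein distance to one already stored. Only sensing changes the marginal, so a blind stretch stays inside one cluster. *How many beliefs can survive the pruning during such a stretch?* The estimates in [10] are exponential, either in the horizon or in the number of cells of a grid on the configuration space.

Three difficulties stand in the way of a better count. First, rigid motions do not commute, so the order of the controls matters. Second, the beliefs have no common scale of smoothness. They may lie on thin arcs, and the noise may be arbitrarily small. Third, nothing is observed, so the robot cannot rely on new information to make its past irrelevant.

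This paper shows that, for planar motion with log-concave noise, polylogarithmically many bits describe any such belief (Theorem 1). The key is that non-commutativity destroys information. A stretch of motion that is noticeably non-commutative at some spatial frequency also damps that frequency. Hence, at each frequency, the motion either erases the signal or splits into a few nearly commutative pieces.

The bound yields a global planner for uncertain maps of any dimension, under Lipschitz assumptions and a budget on sensing (Theorem 2). We also show that the count can be superpolynomial (Theorem 3), and that log-concavity cannot simply be dropped (Theorem 4). The exponent 29 is not optimized, and we do not claim a practical running time.

## II. Related Work and Background

### A. Motion planning under uncertainty

Many planners describe a belief by a fixed number of parameters, such as a Gaussian in Cartesian coordinates [16] or in exponential coordinates [12]. Others optimize over sampled states and guarantee localization rather than global optimality [15]. Dead-reckoning beliefs have been computed with the Fourier transform on the motion group [18]. We use that transform to count them. A recent approximation theory for active mapping quantizes the whole space of beliefs [8].

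### B. POMDP background

Approximate planning in a Partially Observable Markov Decision Process (POMDP) is efficient when the reachable beliefs have a small covering number [9]. That result takes the covering number as given. Quasi-polynomial planners are known for observable [7] and decodable [6] POMDPs, and both conditions require informative observations. With no observations, exact finite-horizon planning is NP-complete [14].

### C. Covers for sums of random variables

The closest mathematical results are the small covers for sums of independent discrete variables [3, 4, 5]. We borrow two ideas from them. One is to record a few exceptional summands and the moments of the rest. The other is to ignore frequencies at which the characteristic function is negligible. Those works rely on commutativity. Our damping estimate is in the spirit of the norm bounds for random isometries in [11], which concern dimension at least three and depend on a spectral gap of the rotation part.

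## III. POMDP Formulation

The state is $(q,e)$, where $q\in SE(2)$ is the robot's pose and $e$ is a static map in an arbitrary metric space. We write a pose as $(z,\theta)$, meaning the motion $x\mapsto z+e^{i\theta}x$ of $\mathbb C$. The metric is
$$d\big((z,\theta),(z',\theta')\big)=|z-z'|+|e^{i\theta}-e^{i\theta'}|.$$
It is left-invariant, and
$$d(qg,q'g)\le(1+|z|)\,d(q,q')\quad\text{for } g=(z,\theta).\tag{1}$$
On states we add the distance between the maps. Beliefs are compared in the 1-Wasserstein distance $W$, as in formula (3) of [10].

A *move* replaces $q$ by $qg$, where $g$ is drawn independently from a known law. Thus, as in [10], the noise does not depend on where the robot is. We express it in the robot's frame, so that heading error affects position.

**Definition 1** *A log-concave move is either a turn $(0,\theta)$, where $\theta\in\mathbb R$ is log-concave with variance at most 1, or a shift $(z,0)$, where $z\in\mathbb C$ is log-concave with $\mathbb E|z|^2\le1$. Degenerate laws, including constants, are allowed.*

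This covers Gaussian and triangular noise, and uniform noise on convex sets. The noise may differ from move to move. One step of the standard odometry model [17] is a turn, a shift, and a turn.

**Definition 2** *For a word $w$ over a set $U$ of moves, $\mu_w$ is the law of the product of its moves. The dead-reckoning set $\mathcal D_T$ consists of all $\mu_w$ with $|w|\le T$. Its covering number $\mathcal N(\mathcal D_T,\varepsilon)$ is the least number of $W$-balls of radius $\varepsilon$ that cover it.*

Executing $w$ from a belief $b$ gives the law of $(qg,e)$, where $(q,e)\sim b$ and $g\sim\mu_w$. By left-invariance, the beliefs produced by $w$ and $w'$ are within $W(\mu_w,\mu_{w'})$ of each other. So $\mathcal N$ also bounds the covering number of the beliefs reachable from $b$ inside its cluster.

For planning, the horizon is $T$, and each action is a control or a sensing action. A control executes a word of at most three moves and gives no observation. A sensing action leaves the pose unchanged and returns $o$ from a finite set $O$ with probability $Z(o\mid q,e)$. The reward $R_t(q,e,a)$ lies in $[-1,1]$, and may depend on $t$ to allow discounting.

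**Definition 3** *The problem is $K$-continuous, $K\ge1$, when $|R_t(q,e,a)-R_t(q',e,a)|$ and $\sum_o|Z(o\mid q,e)-Z(o\mid q',e)|$ are always at most $K\,d(q,q')$.*

No continuity in the map is required, and the sensor need not localize the robot.

## IV. Overview

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line. All proofs are in the Appendix.

**Theorem 1** *For every finite set $U$ of log-concave moves, every $T\ge1$, and every $0<\varepsilon\le1/2$,*
$$\log\mathcal N(\mathcal D_T,\varepsilon)\le C\log^{29}\big(T|U|/\varepsilon\big).$$

The constant does not depend on the noise laws. The dependence on $|U|$ is mild enough to handle continuous controls. If the law of a move is $W$-Lipschitz in a bounded, fixed-dimensional parameter, then (1) lets us replace the parameter set by a grid of size polynomial in $T/\varepsilon$.

To prove the theorem, we give each word a short code, such that words with equal codes have nearby laws. The code has one part for each dyadic band of spatial frequencies. Within a band, we cut the word whenever its non-commutativity passes a threshold. Many cuts imply that the band is erased. Otherwise few pieces remain, and each is described by a few individual moves and the low-order moments of the blocks between them.

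## V. Encoding a Blind Motion

### A. Separating the errors from the nominal motion

Let $\bar g_t=(a_t,\alpha_t)$ be the product of the first $t$ moves, each with its angle or displacement replaced by the mean. Then
$$g_1\cdots g_n=h_1\cdots h_n\,\bar g_n,\qquad h_t=\bar g_{t-1}g_t\bar g_t^{-1}.$$
Each $h_t$ has the form
$$h_t(x)=a_t+e^{i\theta_t}(x-a_t)+\zeta_t .\tag{2}$$
Here $\theta_t$ and $\zeta_t$ are centered and log-concave, at least one of them is identically zero, $\sigma_t^2:=\mathbb E\theta_t^2\le1$, and $\mathbb E|\zeta_t|^2\le1$. We call any random motion of this form an *error*, with *pivot* $a_t$. The errors in a word are independent, and we use the same symbol for a word and its product.

### B. Measuring non-commutativity

For a complex variable, write $\operatorname{Var}Y=\mathbb E|Y-\mathbb EY|^2$. For a word $h=h_1\cdots h_n$ of errors, define
$$\Theta=\sum_t\theta_t,\qquad s^2=\sum_t\sigma_t^2,\qquad v^2=\min_x\operatorname{Var}h(x),\qquad \beta_r=r\min(s,1)\,v .$$
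So $v$ measures how far $h$ is from moving some point deterministically. The quantity $\beta_r$ vanishes when the errors are all translations, or all rotations about one pivot. These are the cases in which they commute.

On $L^2$ of the circle, with normalized measure, consider the unitary representation
$$\pi_r(z,\theta)F(\phi)=e^{i\langle re^{i\phi},z\rangle}F(\phi-\theta),\qquad\langle\xi,z\rangle=\operatorname{Re}(\bar\xi z).$$
Put $P_r(h)=\mathbb E\,\pi_r(h)$. These operators are contractions, and $P_r(hh')=P_r(h)P_r(h')$. Lemma 2 shows that $\|P_r(h)\|\le1-c\min(1,\beta_r^2)$.

### C. The code

Let $H$ be a large power of $T|U|/\varepsilon$, and let $\eta$ be of order $\log^{-4}H$.

**Algorithm 1** Encode($h$, $r$)
1. Remove the longest prefix of $h$ with $\beta_r\le\eta$, and then remove one more error, if any is left.
2. Repeat until the word is exhausted.
3. If more than $C\eta^{-2}\log H$ rounds were needed, return "erased".
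4. Otherwise list, in order, the single errors and the codes that Lemma 5 gives to the prefixes.

## VI. Approximation Bound

The planner does not need to compute these codes. It only prunes nearby beliefs, as GCS does, and Theorem 1 bounds the number that remain. The result is a graph of blind motions that depends only on the motion model, so one graph serves every cluster.

**Theorem 2** *Consider a $K$-continuous problem with a finite set $U$ of log-concave moves. Suppose that sampling the initial belief or a move, evaluating $R_t$ or $Z$, and real arithmetic have unit cost. Given $n_s\le T$ and $0<\varepsilon\le 1/2$, a randomized algorithm returns a policy with at most $n_s$ sensing actions. With probability at least 0.99, its value is within $\varepsilon$ of the best such policy. The running time is*
$$\exp\Big(O\big((n_s+1)\,[\,\log|O|+\log^{29}(TK|U|/\varepsilon)\,]\big)\Big).$$

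The map enters only through samples of the initial belief and evaluations of $R_t$ and $Z$.

## VII. Lower Bounds

Suppose turns are exact and every shift adds the same isotropic noise, as in the experiments of [10]. Then $\mu_w$ is determined by the nominal pose and the number of shifts, so the covering number is polynomial. Heading noise changes this.

**Theorem 3** *Let $U$ consist of an exact unit step forward and one non-constant log-concave turn. For all sufficiently large $T$, $\ \log\mathcal N(\mathcal D_T,1)\ge c\log^2T$.*

Hence no family with a fixed number of parameters, each stored in $O(\log T)$ bits, approximates all of these beliefs. This includes Gaussians in any coordinates, and mixtures of a fixed number of them.

Finally, call a shift a *slip* if it moves one unit in a fixed direction with some probability, and otherwise stays in place. Slips are bounded and independent of the robot's location, but they are not log-concave.

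**Theorem 4** *(a) For each $n\ge3$, one exact turn and one slip give $\mathcal N(\mathcal D_{2n},1/(6n^2))\ge2^n$. (b) With slips as moves, finding an $\varepsilon$-optimal control sequence without sensing is NP-hard, even when $T$, $K$, $|U|$, and $1/\varepsilon$ are polynomially bounded.*

## VIII. Conclusion

Under planar log-concave noise, the blindly reachable part of a cluster has quasi-polynomial size. It can be superpolynomial, and rare slips can make it exponential. The true exponent of the logarithm lies between 2 and 29, and we have not determined it. The proof uses the fact that planar rotations commute with each other, and the case of $SE(3)$ remains open.

## Appendix

We write $\|\cdot\|_p$ for the $L^p$ norm over the noise, with $p\ge2$, and $\asymp$ for equality up to absolute constant factors. We use three standard facts. The first two are in [13, Section 5], and the third follows from [2] and Minkowski's inequality.

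- **(F1)** Linear images and independent sums of log-concave vectors are log-concave. A centered log-concave $Y$ in dimension at most 2 satisfies $\|Y\|_p\le Cp\|Y\|_2$.
- **(F2)** An isotropic log-concave density in dimension $j\le2$ is at least $c$ on $[-\frac1{13},\frac1{13}]^j$.
- **(F3)** Martingale differences satisfy $\|\sum D_t\|_p\le Cp\,(\sum\|D_t\|_p^2)^{1/2}$.

If $(Y,\Theta)$ is log-concave with uncorrelated real coordinates, then for every function $f$,
$$\mathbb E|e^{iY}-f(\Theta)|^2\ge c\min(1,\operatorname{Var}Y).\tag{3}$$
Indeed, by (F2) the law dominates $c$ times a product law in which $Y$ is uniform on an interval of length $\frac2{13}\sqrt{\operatorname{Var}Y}$. For that law, (3) is immediate. In particular, $\operatorname{Var}e^{iY}\ge c\min(1,\operatorname{Var}Y)$ and $|\mathbb Ee^{iY}|\le e^{-c\min(1,\operatorname{Var}Y)}$.

### A. Proof of Theorem 1

We need five lemmas. For a word $h$ of errors and a point $x$, put
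$$X_t=i\theta_t(x-a_t)+\zeta_t,\qquad \ell=\sum_tX_t,\qquad \Lambda(x)^2=\mathbb E|\ell|^2=\sum_t\big(\sigma_t^2|x-a_t|^2+\mathbb E|\zeta_t|^2\big).$$
Thus $\ell$ is the linearization of $h(x)-x$. The minimum $\Lambda$ of $\Lambda(x)$ is attained at the $\sigma_t^2$-weighted mean $x_*$ of the pivots. If $s=0$, take $x_*=0$.

**Lemma 1** *For every word of errors and every $x$:*

*(a) $\|h(x)-\mathbb Eh(x)\|_p\le Cp^2(\operatorname{Var}h(x))^{1/2}$. Passing to a contiguous subword does not increase $v$ or $\beta_r$.*

*(b) $\|\ell\|_p\le Cp\Lambda(x)$, and $\rho=h(x)-x-\ell$ satisfies $\|\rho\|_p\le Cp^3s\Lambda(x)$.*

*(c) If $s\le1$, then $v\asymp\Lambda$.*

Proof of Lemma 1. Let $\Theta_t=\theta_1+\dots+\theta_t$, $\lambda_t=\mathbb Ee^{i\theta_t}$, and $y_t=\mathbb E[h_{t+1}\cdots h_n(x)]$. Since $\sigma_t\le1$, we have $1-|\lambda_t|^2\asymp\sigma_t^2$ and $|\lambda_t-1|\le\sigma_t^2/2$.

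(a) The martingale $h_1\cdots h_t(y_t)$ runs from $\mathbb Eh(x)$ to $h(x)$. Its increments are $e^{i\Theta_{t-1}}D_t$, where $D_t=(e^{i\theta_t}-\lambda_t)(y_t-a_t)+\zeta_t$. Hence
$$\operatorname{Var}h(x)=\sum_t\big((1-|\lambda_t|^2)|y_t-a_t|^2+\mathbb E|\zeta_t|^2\big).\tag{4}$$
By (F1), $\|D_t\|_p\le Cp\|D_t\|_2$, so (F3) gives the moment bound. For a subword ending at position $t$, its variance at the point $y_t$ is a partial sum of (4). This gives the monotonicity.

(b) The first claim is (F1). Telescoping gives
$$h(x)-x=\sum_te^{i\Theta_{t-1}}(h_t(x)-x),\tag{5}$$
and therefore
$$\rho=\sum_t(e^{i\Theta_{t-1}}-1)X_t+\sum_te^{i\Theta_{t-1}}(e^{i\theta_t}-1-i\theta_t)(x-a_t).$$
The first sum is a martingale whose terms have norm at most $Cp^2s\|X_t\|_2$, so (F3) applies. The second has norm at most $Cp^2\sum\sigma_t^2|x-a_t|\le Cp^2s\Lambda(x)$.

(c) Part (b) at $x_*$ gives $v\le C\Lambda$. Conversely, let $V=\operatorname{Var}h(x)$. We have $|y_{t-1}-y_t|\le\sigma_t^2|y_t-a_t|/2$. By (4) and Cauchy–Schwarz, $|y_t-x|\le Cs\sqrt V$ for all $t$. Replacing $y_t$ by $x$ in (4) now gives $\Lambda(x)^2\le CV$. □

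**Lemma 2** *For every word of errors, $\|P_r(h)\|\le1-c\min(1,\beta_r^2)$.*

Proof of Lemma 2. Multiplying $h$ on either side by a fixed motion does not change the norm. Let $\|F\|=1$ and $G=P_r(h)F$, and put
$$\delta=1-\|G\|^2=\mathbb E\|\pi_r(h)F-G\|^2.$$
We first show that $\delta\ge c\beta_r^2$ whenever $0<\beta_r\le\beta_*$, for a small absolute constant $\beta_*$. Let $M$ be a large constant, fixed below, and let $s_0=1/(100M)$.

*Case 1: $s\le s_0$.* Put $b=rs\Lambda\asymp\beta_r$, and suppose that $\delta\le b^2$. Conjugating by the translation through $x_*$, we may take $h=(\ell+\rho,\Theta)$. Let $Y_\phi=\langle re^{i\phi},\ell\rangle$. By Lemma 1(b),
$$V:=\mathbb E\int|e^{iY_\phi}F(\phi-\Theta)-G(\phi)|^2d\phi\le C_1b^2,$$
where $C_1$ does not depend on $M$.

The choice of $x_*$ makes $Y_\phi$ and $\Theta$ uncorrelated, so (3) gives
$$V\ge c\int|G(\phi)|^2\min(1,\operatorname{Var}Y_\phi)\,d\phi.\tag{6}$$
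Let $g=|G|$. Taking absolute values inside $V$, and then using Parseval and (3), gives
$$V\ge\mathbb E\big\||F|-g(\cdot+\Theta)\big\|^2\ge\sum_k|\hat g_k|^2\operatorname{Var}e^{ik\Theta}\ge c\sum_k|\hat g_k|^2\min(1,k^2s^2).\tag{7}$$

Let $\phi_0$ be the principal direction of the covariance of $\ell$. Then $\operatorname{Var}Y_\phi\ge\frac12r^2\Lambda^2\cos^2(\phi-\phi_0)$. The set $A=\{\phi:|\cos(\phi-\phi_0)|\le Ms\}$ has measure at most $Ms$.

Split $g$ at frequency $1/(100Ms)$. The low part has at most $3/(100Ms)$ Fourier modes, so its squared norm on $A$ is at most $0.03$. By (7), the high part has squared norm at most $CM^2b^2$. Also $\|g\|^2\ge1-b^2$. So if $b$ is small enough in terms of $M$, then $\int_{A^c}g^2\ge1/2$.

Outside $A$ we have $\operatorname{Var}Y_\phi\ge M^2b^2/2$. For $b\le1/M$, (6) then gives $V\ge cM^2b^2$. This contradicts $V\le C_1b^2$ once $M$ is large. Fix such an $M$. We conclude that $\delta>b^2$.

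*Case 2: $s>s_0$.* Put $b=rv\asymp\beta_r$, and again suppose that $\delta\le b^2$. Let $x$ attain $v$, and put $z=h(x)-\mathbb Eh(x)$. We may take $h=(z,\Theta)$. Let $Y_\phi=\langle re^{i\phi},z\rangle$.

Dropping the factor $e^{iY_\phi}$ gives $\mathbb E\|F(\cdot-\Theta)-G\|^2\le4b^2$. As in (7), this implies $\|F-\hat F_0\|\le Cb$, so $|\hat F_0|\ge1/2$ for small $b$. Together with Lemma 1(a), it also implies
$$e^{iY_\phi}F(\phi-\Theta)=F(\phi-\Theta)+i\hat F_0Y_\phi+O(b^2)$$
in mean square over $\phi$ and the noise. Taking the coefficient of $e^{-i\phi}$,
$$\sqrt\delta\ge\big\|\tfrac{ir}2\hat F_0\,z+\hat F_{-1}e^{i\Theta}-\hat G_{-1}\big\|_2-Cb^2.$$
For every constant $\kappa$, the variable $z+\kappa e^{i\Theta}$ differs from $h(x+\kappa)$ by a constant, so its variance is at least $v^2$. Hence $\sqrt\delta\ge b/4-Cb^2\ge b/5$.

*Case 3: $\beta_r>\beta_*$.* It suffices to bound the shortest prefix with $\beta_r\ge\beta_*$. Write it as $h'f$, where $f$ is a single error and $\beta_r(h')<\beta_*$.

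Let $\Gamma$ be the covariance of the noise in $f$. By (F2), this noise has a component of weight $c$ that is uniform on an interval or a rectangle. Cut each side into $2^j$ equal parts. The component becomes a mixture of translates of a centered uniform noise with covariance $c\,4^{-j}\Gamma$. Let $f_j$ be the error with that noise and the same pivot. Translating its noise multiplies $f_j$ on the right by a fixed motion. Thus, for every $j\ge0$,
$$\|P_r(h'f)\|\le1-c+c\,\|P_r(h'f_j)\|.\tag{8}$$

For a last error with parameters $\sigma,\lambda,a,\zeta$, formula (4) gives
$$v^2=\min_y\Big(\operatorname{Var}h'(y)+\frac{1-|\lambda|^2}{|\lambda|^2}|y-a|^2\Big)+\mathbb E|\zeta|^2,$$
and the fraction is $\asymp\sigma^2$. It follows that
$$\beta_r(h'f_0)\ge c\beta_*,\qquad \beta_r(h'f_{j+1})\ge c\,\beta_r(h'f_j),\qquad \beta_r(h'f_j)\to\beta_r(h')<\beta_*.$$
So $c\beta_*\le\beta_r(h'f_j)\le\beta_*$ for some $j$. Cases 1 and 2, with (8), give $\|P_r(h'f)\|\le1-c$. □

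From now on, words have length at most $T$, pivots satisfy $|a_t|\le2T$, and the errors come from an alphabet of size at most $H$, where $H\ge CT^2$. Let $m$ be the least even integer above $3\log H$, so that $m!\ge H^3$. Let $\eta=c\,m^{-4}$, with $c$ small enough for the estimates below. Given points $x$ and $y$, define
$$\chi(\xi,k)=\mathbb E\exp\big(i\langle\xi,h(x)-y\rangle+ik\Theta\big).$$
We will use the following Taylor bound. If $\Phi$ is real and $\|\Phi\|_m\le1$, then
$$\mathbb E\Big|e^{i\Phi}-\sum_{j<m}\frac{(i\Phi)^j}{j!}\Big|\le H^{-3}.\tag{9}$$

**Lemma 3** *There is an integer $L=O(m^2)$ with the following property. Let $|x|,|y|,|\xi|\le H$. Let the $X_t$ be either as above or all zero, and put $\rho=h(x)-y-\sum X_t$. Suppose that $\|\langle\xi,\rho\rangle\|_m\le1$, and that*
$$\sum_t\min\big(1,\operatorname{Var}(\langle\xi,X_t\rangle+(k+j_t)\theta_t)\big)\ge L$$
*for all choices of integers $j_t\in[-m,m]$. Then $|\chi(\xi,k)|\le2H^{-3}$.*

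Proof of Lemma 3. Apply (9) to $\langle\xi,\rho\rangle$, and expand its powers using (5). This produces at most $H^{Cm}$ terms. Each is a phase $e^{i\sum j_t\theta_t}$ with $|j_t|\le m$, times at most $m$ factors. Each factor depends on a single error and has $L^m$ norm at most $H^C$.

Multiply a term by $e^{i\sum_t(\langle\xi,X_t\rangle+k\theta_t)}$ and take the expectation, which factors over $t$. All but $m$ of the indices contribute the characteristic function of a log-concave variable. By (3), the terms total at most $H^{Cm}e^{-c(L-m)}$. This is at most $H^{-3}$ when $L$ is a large multiple of $m^2$. □

**Lemma 4** *Let $Q_1,\dots,Q_n$ be nonnegative quadratic forms on $\mathbb R^3$, and let $L'$ be a positive integer. Call $\omega$ live if $\sum_t\min(1,Q_t(\omega))<L'$. Then $\{1,\dots,n\}$ can be cut into $O(L'/\eta^2)$ intervals, such that $\sum_{t\in B}Q_t(\omega)\le\eta^2$ for every live $\omega$ and every interval $B$ that is not a singleton.*

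Proof of Lemma 4. We use barycentric spanners [1]. Among the forms, choose a basis of their span with maximal absolute determinant. It has at most six members. By Cramer's rule, every form is a combination of these with coefficients in $[-1,1]$, and so is at most their sum. Remove the basis and repeat, for $L'$ rounds. If only zero forms remain at some point, stop early.

Let $Q$ be the sum of the remaining forms, and let $\omega$ be live. Unless $Q=0$, one of the $L'$ bases has total value below 1 at $\omega$. Then every remaining form is below 1 at $\omega$, so $Q(\omega)<L'$.

Give each remaining index the weight $\tau_t=\operatorname{tr}(Q^+Q_t)$, where $Q^+$ is the pseudoinverse. Then $Q_t\le\tau_tQ$ and $\sum\tau_t\le3$. Make a singleton of each removed index, and of each index at which the running weight crosses a multiple of $\eta^2/L'$. The intervals between these singletons have weight at most $\eta^2/L'$, as required. □

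**Lemma 5** *Let $r\le H$. Every word with $\beta_r\le\eta$ can be cut into $O(m^2)$ pieces, each with a code of $O(m^{17})$ bits. The code includes points $x,y$ with $|x|,|y|\le CT^2$. Two pieces with the same code satisfy $|\chi(\xi,k)-\chi'(\xi,k)|\le1/H$ for all $|\xi|\le r$ and all integers $|k|\le H$.*

Proof of Lemma 5. To *record* a number means to round it to a multiple of $H^{-C_0m}$, for a large constant $C_0$. All recorded numbers are at most $H^{Cm}$, so each takes $O(m^2)$ bits. The points $x$ and $y$ lie on a grid of mesh $H^{-2}$.

*Long words: $s^2\ge L$.* Such a word is a single piece. Let $x$ be the grid point nearest to the minimizer of $\operatorname{Var}h(\cdot)$, and let $y$ be the grid point nearest to $\mathbb Eh(x)$. By (5), $\|h(0)\|_2\le5T^2$, and by (3), $\operatorname{Var}e^{i\Theta}\ge c$. Hence $|x|,|y|\le CT^2$.

Put $z=h(x)-y$. Since $rv\le\eta$, Lemma 1(a) gives $\|\langle\xi,z\rangle\|_m\le1$. For $|k|>m$, apply Lemma 3 with $X_t=0$. The sum there is at least $s^2\ge L$, so $|\chi|\le2H^{-3}$. For $|k|\le m$, record $\mathbb E[z^j\bar z^{j'}e^{ik\Theta}]$ for $j+j'<m$. By (9), these numbers determine $\chi$ to the required accuracy.

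*Short pieces.* If $s^2<L$, cut the word greedily into at most $2L+1$ pieces with $s\le1$. Each has $\beta_r\le\eta$, by Lemma 1(a). For one such piece, let $x=y$ be the grid point nearest to $x_*$. Lemma 1(c) gives
$$rs\Lambda(x)\le C\eta.\tag{10}$$

For $\omega=(\xi,k)$, put $Q_t(\omega)=\operatorname{Var}(\langle\xi,X_t\rangle+k\theta_t)$, and let $L'=2L+2m^2$. For $|j|\le m$ we have $Q_t(\xi,k+j)\ge Q_t(\xi,k)/2-m^2\sigma_t^2$. Also, Lemma 1(b) and (10) give $\|\langle\xi,\rho\rangle\|_m\le1$ for $|\xi|\le r$. So Lemma 3 shows that
$$|\chi(\omega)|\le2H^{-3}\quad\text{unless }\omega\text{ is live.}\tag{11}$$

Cut the piece into $O(m^{10})$ blocks by Lemma 4. For a singleton, store the error itself. For any other block $B$, put $z_B=h_B(x)-x$ and record:

- the covariance matrix of $(\ell_B,\Theta_B)$;
- all moments of degree below $m$ of the five real coordinates of $(z_B,\ e^{i\Theta_B}-1,\ \Theta_B)$.

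This takes $O(m^{10}\cdot m^5\cdot m^2)$ bits.

Now take two short pieces with the same code, and fix $\omega$ in the stated range. Write $Q_B=\sum_{t\in B}Q_t$. The recorded covariances show that $Q_B(\omega)$ differs between the two pieces by less than $\eta^2$. If $Q_B(\omega)>2\eta^2$ for some non-singleton block of the first piece, then $\omega$ is live for neither piece, and (11) finishes the proof.

Otherwise $Q_B(\omega)\le3\eta^2$ for all non-singleton blocks of both pieces. Replace the blocks of the first piece by those of the second, one at a time. The recorded covariances contain each block's contribution to $s^2$ and $\Lambda(x)^2$. Hence every intermediate word has $s\le2$ and satisfies (10), with a larger constant.

Write an intermediate word as $h_-h_Bh_+$, where $B$ is the block being replaced. Define $z_\pm$ and $\Theta_\pm$ for $h_\pm$ in the same way as for $B$. The phase in $\chi$ is $\Phi_0+\Phi$, where $\Phi_0$ does not involve $B$, and
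$$\Phi=\big\langle\xi,\ e^{i\Theta_-}\big(z_B+(e^{i\Theta_B}-1)z_+\big)\big\rangle+k\Theta_B .$$
With $\rho_B=z_B-\ell_B$, this equals
$$\big(\langle\xi,\ell_B\rangle+k\Theta_B\big)+\big\langle\xi,\ \rho_B+(e^{i\Theta_-}-1)z_B+e^{i\Theta_-}(e^{i\Theta_B}-1)z_+\big\rangle .$$
The first part has $L^m$ norm at most $Cm\eta$, by (F1). The second has $L^m$ norm at most $Cm^4rs\Lambda(x)\le Cm^4\eta$, by Lemma 1(b) and independence. So $\|\Phi\|_m\le1$, both before and after the replacement, and (9) applies.

The variable $\Phi$ is linear in the five recorded coordinates. Its coefficients are independent of the block and have $L^m$ norm at most $H^C$. Therefore the expectation of $e^{i\Phi_0}$ times the Taylor polynomial depends on the block only through the moments that were recorded. For large $C_0$, one replacement changes $\chi$ by at most $3H^{-3}$. There are at most $T$ replacements. □

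Now we prove Theorem 1. Let $N=T|U|/\varepsilon$.

*Reduction to a finite alphabet.* In Section V-A, round $a_t$, $\alpha_t$, and $\bar g_n$ to grids of mesh $c\varepsilon/T^2$. This changes each error by a translation whose expected length is at most a constant times the mesh. By (1) and (5), $\mu_w$ changes by at most $\varepsilon/4$. The errors now come from an alphabet of size $N^{O(1)}$, and $\bar g_n$ takes $O(\log N)$ bits. By (1), it remains to encode words of errors so that equal codes imply $W\le c\varepsilon/T$.

*The code.* Let $S$ be a large power of $N$, and let $H$ be a much larger one. Run Algorithm 1 for each power of two $\bar r\in[1/H,2S]$. There are $O(m)$ such values. Each has $O(\eta^{-2}\log H)=O(m^9)$ rounds, and each round takes $O(m^{19})$ bits. The total is $O(m^{29})=O(\log^{29}N)$ bits.

*Equal codes give close transforms.* Let $h$ and $h'$ have the same code. Fix $r\in[1/H,S]$, and choose $\bar r$ with $\bar r/2\le r\le\bar r$. Let $e_k(\phi)=e^{ik\phi}$, with $|k|\le S$. We claim that
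$$\|(P_r(h)-P_r(h'))e_k\|\le CST^3/H.\tag{12}$$

Every round except possibly the last removes a subword with $\beta_r\ge\eta/2$. So if the band is erased, Lemma 2 bounds both operators by $1/H$.

Otherwise, telescope over corresponding pieces. Single errors are identical and contribute nothing. For any other piece, factor out the translations by its points $x$ and $y$. Its contribution is then at most $\|(\tilde P-\tilde P')F\|$, where $\tilde P$ and $\tilde P'$ are the transforms of $(h(x)-y,\Theta)$ for the two pieces, and
$$F=\pi_r(-x,0)\,P_r(\text{remaining suffix of }h)\,e_k .$$
Differentiating under the expectation gives $|F|\le1$ and $|F'|\le CST^2$. So $\sum_l|\hat F_l|\le CST^2$, and the modes with $|l|>H$ have norm at most $CST^2/H$. For $|l|\le H$, Lemma 5 gives $\|(\tilde P-\tilde P')e_l\|\le1/H$. Summing over at most $T$ pieces proves (12).

*Close transforms give close laws.* Let $f$ be 1-Lipschitz and vanish at the identity. Cut it off linearly between $|z|=S$ and $|z|=2S$. Since $\|h(0)\|_2\le5T^2$, this changes its expectation by $O(T^4/S)$. The new function is 5-Lipschitz, with $L^1$ norm $O(S^3)$.

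Convolve it, on the abelian group $\mathbb C\times\mathbb R/2\pi\mathbb Z$, with a probability kernel of Jackson type. We take the kernel to have first moment $O(1/S)$ and spectrum in $|\xi|,|k|\le S$. This changes the function by $O(1/S)$. Up to the factor $e^{ik\phi}$, the value $P_r(h)e_k(\phi)$ is the characteristic function of $h$ at $(re^{i\phi},-k)$. Fourier inversion and Kantorovich duality therefore give
$$W(h,h')\le\frac{CT^4}S+CS^3\sum_{|k|\le S}\int_0^S\|(P_r(h)-P_r(h'))e_k\|\,r\,dr .$$
Use (12) for $r\ge1/H$, and the trivial bound 2 for smaller $r$. Choosing first $S$ and then $H$ makes the right side at most $c\varepsilon/T$. One word for each code gives the cover. □

### B. Proof of Theorem 2

Let $\delta=c\varepsilon/(KT^6)$. We build a layered graph whose nodes are control sequences, starting with the empty one. For each node $w$ in layer $t<T$ and each control $u$, estimate the distance from $\mu_{wu}$ to every node already in layer $t+1$, to accuracy $\delta$. If some estimate is at most $3\delta$, link $(w,u)$ to that node. Otherwise add $wu$ as a new node and link to it.

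The laws live in three dimensions and have polynomially bounded second moments. So each estimate needs only polynomially many samples and a minimum-cost matching. Taking medians makes all estimates correct with probability 0.999.

Nodes in one layer are more than $2\delta$ apart, so each layer has at most $\mathcal N(\mathcal D_{3T},\delta)$ nodes. Every link has error at most $4\delta$. By (1), any control sequence $w$ leads to a node $[w]$ with
$$W(\mu_w,\mu_{[w]})\le\Delta:=CT^2\delta .$$

Define a surrogate problem as follows. If $w$ is the sequence executed since the last sensing action, or since the start, the displacement over that stretch is drawn from $\mu_{[w]}$ instead of $\mu_w$. We compare the two values of a fixed deterministic policy.

In the true problem, for a fixed map and history, the expected remaining reward is $O(KT^3)$-Lipschitz in the pose. To see this, run from $q$ and $q'$ with the same motion noise, and couple the observations maximally. By (1), while the observations agree, the expected distance between the poses is $O(T)\,d(q,q')$. The observations therefore disagree at some step with probability $O(KT^2)\,d(q,q')$, which costs at most $2T$. The rewards before any disagreement differ by $O(KT^2)\,d(q,q')$ in expectation.

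Now change the blind stretches to their surrogates one at a time, from first to last. By left-invariance, each change costs $O(KT^3\Delta)$. There are at most $T+1$ stretches, so the two values differ by at most $\varepsilon/4$.

It remains to solve the surrogate. Give each tuple of nodes and observations $(w_1,o_1,\dots,w_j,o_j,w)$, with $j\le n_s$, and each action $a$ the weight
$$\mathbb E\Big[R_t(qg_1\cdots g_jg,e,a)\prod_{i\le j}Z(o_i\mid qg_1\cdots g_i,e)\Big].$$
Here $(q,e)$ follows the initial belief, $g_i\sim\mu_{w_i}$ and $g\sim\mu_w$ are independent, and the tuple determines $t$. The surrogate value of a deterministic policy is the sum of the weights it visits, and it visits at most $T|O|^{n_s}$ of them.

Estimate every weight by sampling, to accuracy $\varepsilon/(4T|O|^{n_s})$, with total failure probability 0.001. Backward induction over the tuples maximizes the estimated sum, and the resulting policy is $\varepsilon$-optimal in the true problem. The time is polynomial in the number of tuples, $|U|$, and $1/\delta$. Theorem 1 gives the stated bound. □

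### C. Proof of Theorem 3

Let $M=\lfloor\sqrt T\rfloor$ and $n=\lfloor c\log M\rfloor$. For $1\le i\le n$, let $A_i$ consist of the multiples of $\lceil\sqrt M\rceil$ in
$$\Big[M+\frac{(2i-2)M}{2n},\ M+\frac{(2i-1)M}{2n}\Big].$$
For large $M$, $|A_i|\ge M^{1/3}$. Given lengths $l_i\in A_i$, consider the word whose $i$-th leg consists of $M$ turns followed by $l_i$ steps. Its length is at most $3nM\le T$.

The turn has a bounded density modulo $2\pi$. By (3), its nonzero Fourier coefficients are bounded away from 1 in modulus. So the sum of $M$ turns is exponentially close to uniform in total variation. Up to an error exponentially small in $M$, the final position therefore has characteristic function $\prod_iJ_0(l_i|\xi|)$, where $J_0$ is the Bessel function.

Let $j_0\approx2.40$ be the first zero of $J_0$. It is simple, and the next zero exceeds $2j_0$. Hence $|J_0(j_0x)|\ge c|x-1|$ on $[1/2,2]$.

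Take two choices of lengths with $l_i\ne l_i'$, and set $|\xi|=j_0/l_i$. The first product vanishes. The second has modulus at least
$$\frac c{\sqrt M}\prod_{j\ne i}\frac{c\,|i-j|}n\ge\frac{e^{-Cn}}{\sqrt M},$$
because $(i-1)!\,(n-i)!\ge(n-1)!/2^{n-1}$. The function $\cos\langle\xi,z\rangle$ is $(j_0/M)$-Lipschitz. So the two laws are at distance at least $c\sqrt Me^{-Cn}$, which exceeds 2 when the constant in $n$ is small and $M$ is large. We have found $M^{n/3}=e^{\Omega(\log^2T)}$ laws that are pairwise more than 2 apart. □

### D. Proof of Theorem 4

Let $u_j=e^{ij\pi/(2n)}$ for $1\le j\le n$. Distinct $u_j$ are at least $1/n$ apart. A sum of two or more of them has modulus at least $\sqrt2$.

(a) Use the exact turn by $\pi/(2n)$, and a forward slip with probability $1/n$. For $A\subseteq\{1,\dots,n\}$, make $n$ turns, and attempt a slip after turn $j$ exactly when $j\in A$.

Suppose $j\in A\setminus A'$. The 1-Lipschitz function $\max(0,\,1/n-|z-u_j|)$ has expectation at least $1/(en^2)$ under $A$, and expectation 0 under $A'$. So the $2^n$ laws are pairwise more than $1/(3n^2)$ apart.

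(b) We reduce from the problem of finding a clique of size $\kappa\le n$ in a graph on $n\ge3$ vertices. Control $j$ shifts by $u_j$ with probability $p=n^{-4}$, and otherwise does nothing. The points $u_j+u_{j'}$ with $j\le j'$ are pairwise at least $c/n^2$ apart, as their arguments and moduli show.

The only reward is paid after $\kappa$ controls. It is a $Cn^2$-Lipschitz function with values in $[0,1]$. It equals 1 at $u_j+u_{j'}$ when $\{j,j'\}$ is an edge, and equals 0 at the other such points, at every $u_j$, and at the origin.

Let $k$ count the pairs of chosen controls that form edges. Three or more slips occur with probability at most $\kappa^3p^3/6$. So the expected reward lies between $kp^2(1-p)^{\kappa-2}$ and $kp^2+\kappa^3p^3/6$, and is within $p^2/4$ of $kp^2$. If a $\kappa$-clique exists, every $(p^2/4)$-optimal sequence therefore has $k=\binom\kappa2$, and lists such a clique. □
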